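# Tracking a k-sparse signal online costs Θ(k log(eN/k))

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the tracking of a time-varying sparse signal through arbitrary convex costs, with no dynamic model, no strong convexity and no restricted isometry assumption. The learner pays for its losses and for the movement of its estimate. For $k$-sparse signals in $\mathbb R^N$, we prove that the best cost per unit of signal path length that can be guaranteed over all time horizons is $\Theta(k\log(eN/k))$, in every symmetric norm. The previous upper bound was $O(N)$. Our lower bound needs only one noiseless linear measurement per step. The same quantity is the optimal competitive ratio for chasing convex bodies against sparse paths. For $N_1\times N_2$ matrices of rank at most $k$, the answer is $\Theta(k\max\{N_1,N_2\})$ in every unitarily invariant norm. If only the differences between consecutive frames are sparse, the Euclidean answer is instead $\Theta(\sqrt{kN})$.**

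Many signals that are sparse at each instant also drift, as in dynamic medical imaging. They are observed through a few measurements at a time, and a new estimate is needed after each observation [1]. Two structural assumptions are common: either every frame is sparse, or every change from one frame to the next is sparse.

For a signal that does not move, compressed sensing (CS) says precisely what sparsity is worth. In the number of measurements, the dimension $N$ is replaced by $k\log(eN/k)$ [2], [3], and for matrices of rank $k$ the dimension $N_1N_2$ is replaced by $k\max\{N_1,N_2\}$ [4]. Guarantees for moving signals usually require an evolution model or a restricted isometry [1], [5]. Fosson, Matamoros, Gregori and Magli [6] avoided both by using online convex optimization (OCO). They announced that online soft thresholding and online ADMM for the Elastic-net have dynamic regret linear in the path length of the signal; see [7], [8] for later developments. These bounds rest on strong convexity, and the sparsity level does not enter them.

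This work determines what sparsity itself is worth in a path-length bound. At each time $t\in\{1,\dots,T\}$, a learner plays a point $x_t$ of a normed space, and then a convex, 1-Lipschitz cost $f_t\ge0$ is revealed. With $x_0=0$, the performance is measured by

$$J_T:=\sum_{t=1}^T f_t(x_t)+\sum_{t=1}^T\|x_t-x_{t-1}\|.$$

When the costs are normalized to have minimum zero, the first sum is the *dynamic regret*. The second measures the stability of the estimates. For a signal $\widetilde x_1,\dots,\widetilde x_T$, with $\widetilde x_0=0$, we set

$$\widetilde L_T:=\sum_{t=1}^Tf_t(\widetilde x_t),\qquad \widetilde C_T:=\sum_{t=1}^T\|\widetilde x_t-\widetilde x_{t-1}\|.$$

The basic Euclidean example is $f_t(x)=\|y_t-A_tx\|_2$, where $y_t$ is a noisy measurement of $A_t\widetilde x_t$ and $A_t$ is any matrix of norm at most one. Then $\widetilde L_T$ is the total noise.

If $f_t$ is revealed before $x_t$ is played, and need not be Lipschitz, this game is *convex function chasing*. With indicator functions it is the convex body chasing problem of Friedman and Linial [9]. Against unrestricted paths, a competitive ratio $O(N)$ was obtained in [10], [11], and Christianson [12] recently proved a matching lower bound in every norm. The ratio improves to $O(k)$ if each requested body has dimension $k$ [13], but compressed measurements define sets of dimension close to $N$. For nested requests, which correspond to a static signal, the Euclidean movement inside the $\ell_1$ ball can be kept polylogarithmic in $N$ and $T$ [14], [15], [16]. To our knowledge, no bound better than $O(N)$, uniform in $T$, was known for moving sparse signals.

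We treat vectors and matrices together.

- For $x\in\mathbb R^N$ and $1\le k\le N$, let $\sigma_1(x)\ge\sigma_2(x)\ge\dots$ be the absolute values of the entries, and let $D:=k\ln(eN/k)$.
- For $x\in\mathbb R^{N_1\times N_2}$ and $1\le k\le N_1\le N_2$, let $\sigma_1(x)\ge\sigma_2(x)\ge\dots$ be the singular values, and let $D:=kN_2$.

In both cases, $\Sigma_k$ is the set of points with at most $k$ nonzero $\sigma_i$. A norm is *symmetric* if $\|x\|=\phi(\sigma(x))$ for a norm $\phi$ that is invariant under permutations and sign changes. This includes all $\ell_p$ norms and all unitarily invariant matrix norms. Our contribution is (a) an algorithm, summarized in Table I, whose guarantee depends on $D$ in place of the ambient dimension, and (b) matching lower bounds.

**Theorem 1.** *Fix a symmetric norm on vectors or matrices, and let $\varepsilon\in(0,1]$. For every $T$, every sequence of convex 1-Lipschitz costs $f_t\ge0$, and every signal with $\widetilde x_t\in\Sigma_k$, the deterministic algorithm in Table I satisfies*

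$$J_T\le(1+\varepsilon)\widetilde L_T+\frac{5400}{\varepsilon}\,D\,\widetilde C_T .$$

**Theorem 2.** *There is a universal $c>0$ with the following property. Fix a symmetric norm on $\mathbb R^N$, a sparsity level $k$, a number $\Gamma>0$, and a learner. There exist a horizon $T$, a signal $\widetilde x_t\in\Sigma_k$ with $\widetilde C_T\le\Gamma$, and vectors $a_t$ of dual norm at most one, such that the costs $f_t(x)=|\langle a_t,x-\widetilde x_t\rangle|$ give*

$$J_T\ge c\,D\,\Gamma .$$

*For a randomized learner the same holds in expectation.*

**Theorem 3.** *In Euclidean $\mathbb R^N$, replace the condition $\widetilde x_t\in\Sigma_k$ by $\widetilde x_t-\widetilde x_{t-1}\in\Sigma_k$. Then Theorem 1 (for another algorithm) and Theorem 2 hold with $\sqrt{kN}$ in place of $D$.*

**Corollary 1.** *In every symmetric norm on vectors or matrices, the optimal competitive ratio for chasing convex bodies or functions, against paths in $\Sigma_k$ that start at the origin, is $\Theta(D)$.*

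Thus the number that governs static recovery in CS also governs tracking, even when the measurements do not identify the signal. For noiseless data and a signal of finite total path length, the regret stays bounded and the estimates converge. The two kinds of sparsity are far from equivalent: for $k=1$, sparse frames cost $\log N$ and sparse differences cost $\sqrt N$. Table II compares these results with earlier work.

Some hypothesis on the norm is necessary. Identify an $(N+1)$-point metric space with $0,e_1,\dots,e_N$, and give $\mathbb R^N$ the transportation norm. Chasing faces of the simplex is then randomized set chasing in that space. Its ratio can be $\Omega(\log^2N)$ [17], although the offline path is 1-sparse.

The results concern what is achievable with unlimited computation. The algorithm knows $k$ and solves nonconvex problems, so it does not replace the low-complexity methods of [6]. Its estimates are averages of sparse points and need not be sparse. The lower bounds concern regret plus movement, and use very long horizons.

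We now give the proofs. Following Sellke [11], the algorithm averages the minimizers of a randomly tilted work function, and its movement is computed by integration by parts. The new ingredient is an $\ell_1$ term with a random weight in the tilt. It forces each elementary movement to satisfy an approximate cone condition of CS, so that only its $k$ largest components have to be controlled (Lemma 3).

**Notation.** Let $\|x\|_1:=\sum_i\sigma_i(x)$, which is the nuclear norm for matrices, and let $\phi_j:=\phi(1,\dots,1,0,\dots,0)$ with $j$ ones. Averaging over permutations and using the monotonicity of $\phi$, we have

$$\frac{\phi_j}{j}\|x\|_1\le\|x\|\le\phi_j\,\sigma_1(x),\qquad x\in\Sigma_j. \tag{1}$$

We use three auxiliary norms:

$$R(x):=\frac{\phi_k}{k}\|x\|_1,\qquad [x]:=\phi(\sigma_1(x),\dots,\sigma_k(x),0,\dots,0),\qquad h(v):=\max_{z\in\Sigma_k,\ \|z\|\le1}\langle v,z\rangle .$$

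The second is a norm because $s\mapsto\max_{|I|=k}\phi(s_I)$ is a symmetric norm, and a symmetric norm of the singular values is a matrix norm [18].

The first lemma is the usual cone argument of CS [3], in a form that also covers matrices [19].

**Lemma 1.** *For $z\in\Sigma_k$, any $g$, and $\tau>0$, we have $R(z+\tau g)-R(z)\ge\tau(\|g\|-3[g])$.*

*Proof.* Mirsky's inequality [18] states that $\|x-y\|_1\ge\sum_i|\sigma_i(x)-\sigma_i(y)|$. Hence

$$\|z+\tau g\|_1\ge\|z\|_1+\tau\Big(\|g\|_1-2\sum_{i\le k}\sigma_i(g)\Big).$$

By (1), this gives $R(z+\tau g)-R(z)\ge\tau(R(g)-2[g])$. Now split $\sigma(g)$ into consecutive groups of at most $k$ terms, all full except possibly the last. Every term of a group is at most the mean of the preceding group. The triangle inequality and (1) therefore give $\|g\|\le[g]+R(g)$. ∎

**Lemma 2.** *There is a Lipschitz probability density $P(v,\lambda)$, even in $v$ and in $\lambda$, supported in*

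$$\Omega:=\{(v,\lambda):h(v)\le1/4,\ |\lambda|\le1/4\},$$

*such that $Q:=3[\nabla_vP]+|\partial_\lambda P|$ satisfies $\int Q\le900D$.*

*Proof.* Let $\mu$ be the probability density proportional to $e^{-\|v\|_1/b}$. We first show that

$$\Pr\nolimits_\mu\{\sigma_1(v)\le33\,bD/k\}\ge e^{-D}. \tag{2}$$

By scaling we may take $b=1$. For vectors, the probability of $\sigma_1(v)\le\ln(eN/k)$ is $(1-k/(eN))^N\ge e^{-k}\ge e^{-D}$.

For matrices, take a 1-net of the unit sphere of $\mathbb R^{N_1}$ with at most $3^{N_1}$ points. For $u$ in the net, let $\Pi_u:=I-\frac12uu^T$. If $u_1$ is a top left singular vector of $v$, some net point has $\langle u,u_1\rangle\ge1/2$, and then $\|\Pi_uu_1\|_2\le\sqrt{13/16}\le10/11$. Applying the contraction $\Pi_u$ to the singular value decomposition gives

$$\|\Pi_uv\|_1\le\|v\|_1-\sigma_1(v)/11 .$$

The map $v\mapsto\Pi_uv$ has determinant $2^{-N_2}$, so $\mathbb E_\mu\exp(\|v\|_1-\|\Pi_uv\|_1)=2^{N_2}$. By Markov's inequality and a union bound,

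$$\Pr\nolimits_\mu\{\sigma_1(v)>33N_2\}\le3^{N_1}2^{N_2}e^{-3N_2}<1/2 .$$

Since $D\ge1$, this proves (2).

Now set $b:=\phi_k/(264D)$. By (1), $h(v)\le(k/\phi_k)\sigma_1(v)$, so $\Pr_\mu\{h\le1/8\}\ge e^{-D}$. Define

$$\chi(s):=(e^{-16Ds}-e^{-4D})_+,\qquad P_0(v):=Z^{-1}\chi(h(v))\,\mu(v).$$

The normalizing constant satisfies $Z\ge e^{-D}(e^{-2D}-e^{-4D})\ge e^{-4D}$.

Wherever it exists, $\nabla h$ is a maximizer in the definition of $h$, so $[\nabla h]\le1$. The gradient of $\|\cdot\|_1$ has $\sigma_1\le1$, so its $[\cdot]$ norm is at most $\phi_k$. Also $|\chi'|\le16D(\chi+e^{-4D})$. Therefore

$$\int[\nabla P_0]\le\frac{\phi_k}{b}+16D\Big(1+\frac{e^{-4D}}{Z}\Big)\le296D .$$

Take $P(v,\lambda):=4(1-4|\lambda|)_+P_0(v)$. Then $\int|\partial_\lambda P|=8$, and $\int Q\le888D+8\le900D$. ∎

For $\omega=(v,\lambda)$, define the tilt

$$\psi_\omega(z):=\lambda R(z)-\langle v,z\rangle .$$

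**Lemma 3.** *Let $\mathcal Z\subset\Sigma_k$ be nonempty and compact, and let $W\le W'$ be continuous functions on $\mathcal Z$. Put $V(\omega):=\min_{\mathcal Z}(W+\psi_\omega)$ and $V'(\omega):=\min_{\mathcal Z}(W'+\psi_\omega)$. Then*

$$\Big\|\int(V'-V)\,\nabla_vP\Big\|\le\int(V'-V)\,Q .$$

*Proof.* If $\mathcal Z$ is replaced by finer and finer finite nets, the two minima converge uniformly on $\Omega$. We may thus assume that $\mathcal Z$ is finite.

For $s\in[0,1]$ and $z\in\mathcal Z$, let $\mathcal C_{s,z}$ be the set of all $\omega$, inside or outside $\Omega$, for which $z$ minimizes $(1-s)W+sW'+\psi_\omega$. For each $s$, these polyhedra cover the space and overlap in a null set. Differentiating the minimum in $s$ and using Fubini's theorem, we get for almost every $\omega$

$$V'(\omega)-V(\omega)=\int_0^1\sum_{z\in\mathcal Z}\big(W'(z)-W(z)\big)\mathbf 1_{\mathcal C_{s,z}}(\omega)\,ds. \tag{3}$$

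Fix one cell $\mathcal C=\mathcal C_{s,z}$, and let $g:=\int_{\mathcal C}\nabla_vP$. If $m\in\partial R(z)$, then $z$ minimizes $R-\langle m,\cdot\rangle$. Adding a positive multiple of this function to the objective keeps $z$ a minimizer. Hence $\mathcal C+\tau(m,1)\subset\mathcal C$ for $\tau>0$, and

$$\int_{\mathcal C}P\big(\omega+\tau(m,1)\big)\,d\omega\le\int_{\mathcal C}P(\omega)\,d\omega .$$

As $P$ is Lipschitz with compact support, we may differentiate at $\tau=0$. This gives $\langle m,g\rangle\le\int_{\mathcal C}|\partial_\lambda P|$.

The maximum of $\langle m,g\rangle$ over $m\in\partial R(z)$ is the derivative of $R$ at $z$ in the direction $g$. By Lemma 1, it is at least $\|g\|-3[g]$. Consequently

$$\Big\|\int_{\mathcal C}\nabla_vP\Big\|\le3[g]+\int_{\mathcal C}|\partial_\lambda P|\le\int_{\mathcal C}Q .$$

The coefficients in (3) are nonnegative, so the triangle inequality completes the proof. ∎

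**Proof of Theorem 1.** Let $\eta:=\varepsilon/(2700D)$ and $H:=\eta\widetilde L_T+\widetilde C_T$. Define the work functions on $\Sigma_k$ by $W_0(z):=\|z\|$ and

$$W_t(z):=\min_{z'\in\Sigma_k}\big\{W_{t-1}(z')+\eta f_t(z')+\|z-z'\|\big\}. \tag{4}$$

Each $W_t$ is 1-Lipschitz, and so $W_t(z)\ge W_{t-1}(z)\ge\|z\|$. Following the signal shows that $W_T(\widetilde x_T)\le H$.

Let $\omega\in\Omega$. By (1), $|\psi_\omega(z)|\le\|z\|/2$ on $\Sigma_k$. Moreover, $\psi_\omega$ is 1-Lipschitz on $\Sigma_k$. Indeed, for $z,z'\in\Sigma_k$ the difference $z-z'$ is a sum of two elements of $\Sigma_k$, each of norm at most $\|z-z'\|$. Hence

$$|\psi_\omega(z)-\psi_\omega(z')|\le2\big(|\lambda|+h(v)\big)\|z-z'\|\le\|z-z'\| .$$

Together with (4), this yields

$$V_t(\omega):=\min_{\Sigma_k}(W_t+\psi_\omega)=\min_{\Sigma_k}(W_{t-1}+\eta f_t+\psi_\omega). \tag{5}$$

The first formula also defines $V_0$, which is zero on $\Omega$.

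The minima defining $V_{t-1}$ and $V_t$ are attained in the compact set $\mathcal Z_t:=\{z\in\Sigma_k:\|z\|\le2W_t(0)\}$. Thus both functions are Lipschitz on $\Omega$. Let $z_t(\omega)$ minimize the last expression in (5). At every interior point where $V_t$ is differentiable, $z_t=-\nabla_vV_t$. The algorithm plays $x_1=0$ and

$$x_{t+1}:=\int z_t\,P=\int V_t\,\nabla_vP, \tag{6}$$

where the equality is integration by parts.

By (5), $V_t-V_{t-1}\ge\eta f_t(z_t)\ge0$. Also $V_T\le H+\psi_\omega(\widetilde x_T)$. Since $\psi_\omega$ has mean zero under $P$, Jensen's inequality gives

$$\eta\sum_{t=1}^Tf_t(x_{t+1})\le\int V_T\,P\le H. \tag{7}$$

Since $\|\widetilde x_T\|\le H$, we also have $V_T\le3H/2$ on $\Omega$. Apply Lemma 3 to $W_{t-1}\le W_t$ on $\mathcal Z_t$, use (6), and sum over $t$. By Lemma 2,

$$\sum_{t=1}^T\|x_{t+1}-x_t\|\le\int V_T\,Q\le1350\,DH .$$

Finally, $f_t(x_t)\le f_t(x_{t+1})+\|x_{t+1}-x_t\|$. Therefore

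$$J_T\le\frac H\eta+2700\,DH=(1+\varepsilon)\Big(\widetilde L_T+\frac{2700D}{\varepsilon}\widetilde C_T\Big),$$

which implies the theorem. ∎

We turn to the lower bounds. The three-stage recursion below follows Bubeck, Coester and Rabani [17]. The device of charging the offline path in $\ell_\infty$ and the learner by a sum over levels comes from [12]. Those constructions use two branches per level. We use $n$ branches, as in the decomposition bounds for task systems [20], and show that the resulting logarithmic gain is obtained at every level with only one more nonzero entry. All our requests are affine subspaces.

Fix $n\ge4$ and let $\ell:=\ln(n/2)$. For a point $x\in(\mathbb R^n)^d$ with blocks $x^{(1)},\dots,x^{(d)}$, let $\|x\|_{\infty,1}:=\sum_i\|x^{(i)}\|_\infty$.

A *$(d,\rho)$-game* is a deterministic rule that issues affine subspaces $K_t\subset(\mathbb R^n)^d$, each depending on the earlier responses $\xi_s\in K_s$, with $\xi_0=0$. For every sequence of responses, we require that:

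1. the game ends within a fixed number $B$ of rounds, and its last request is $\{0\}$;
2. $\sum_t\|\xi_t-\xi_{t-1}\|_{\infty,1}\ge\rho$;
3. there is a *witness* $\zeta_t\in K_t$, with $\zeta_0=0$ and at most one nonzero entry per block, such that $\sum_t\|\zeta_t-\zeta_{t-1}\|_\infty\le1$.

The witness is chosen after the game ends. Since every partial play can be completed, each request contains a point of $\ell_\infty$ norm at most one.

**Lemma 4.** *For every $d\ge1$ there is a $(d,\rho_d)$-game with $\rho_d\ge10^{-4}d^2\ell$.*

*Proof.* For $d=1$, request $\{p:\sum_ip_i=1,\ \operatorname{supp}p\subset I\}$, starting from $I=\{1,\dots,n\}$. After each response, delete from $I$ the index of a largest entry. When $I$ is empty, request $\{0\}$. The responses travel at least $\sum_{j=1}^n1/j\ge\ell$. The path that waits at $e_i$, for the last deleted index $i$, has length 2. Scaling by $1/2$ gives a $(1,\ell/2)$-game.

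Suppose that we have a $(d,\rho)$-game with $\rho\ge\ell/2$, called the old game. We construct a $(d+1,\rho+\sqrt{\rho\ell}/40)$-game. This proves the lemma, because

$$\rho+\sqrt{\rho\ell}/40\ge\big(\sqrt\rho+\sqrt\ell/100\big)^2 .$$

Write points as $(p,w)$, where $p\in\mathbb R^n$ is the new block. Set

$$\beta:=8\sqrt{\rho\ell}>3,\qquad\theta:=\ell/\beta<1/4,$$

and let $\delta\in(0,1/3]$ be small. To *run the old game at scale $\tau$* means to request $\mathbb R^n\times\tau K$ whenever it requests $K$, and to pass it the response $w/\tau$.

*Stage 1.* Run the old game at scale 1, then request $\{(p,0):\sum_ip_i=1\}$.

*Stage 2.* Maintain numbers $S,\gamma_1,\dots,\gamma_n$, initially zero, and define

$$q_j:=\frac{e^{-\beta\gamma_j}}{\sum_ie^{-\beta\gamma_i}},\qquad \bar q_j:=(1-\delta)q_j+\frac\delta n,\qquad \Phi:=-\frac1\beta\ln\Big(\frac1n\sum_ie^{-\beta\gamma_i}\Big).$$

The stage consists of *probes*. A probe starts at a response $(p^0,0)$ with $\sum_ip_i^0=1$. Choose an index $j$ with $p_j^0\ge\bar q_j$, keeping the index of the preceding probe if it still qualifies. Such an index exists because both vectors sum to one.

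Start a new copy of the old game. Write each of its requests as $K=o+U$, with $U$ a linear subspace and $\|o\|_\infty\le1$, and issue the affine subspace

$$\Big\{(p,w):\ \sum_ip_i=1,\quad w\in\delta p_j\,o+U\Big\}.$$

Given the response $(p,w)$, pass to the old game the point

$$\xi:=o+\frac{w-\delta p_j\,o}{\delta p_j^0}\in K. \tag{8}$$

When this copy ends, $w=0$ again. Add $\delta$ to $\gamma_j$ and add $\delta p_j^0$ to $S$. End the stage if $S\ge1$ or $\max_iq_i>1/2$. Each probe increases $S$ by at least $\delta^2/n$, so the number of probes is bounded.

We will use the identities

$$\frac{\partial\Phi}{\partial\gamma_j}=q_j,\qquad\frac{\partial q_j}{\partial\gamma_j}=-\beta q_j(1-q_j). \tag{9}$$

They show that a probe increases $\Phi$ by at most $\delta q_j$, with $q_j$ taken at its start. Hence $(1-\delta)\Phi\le S$ throughout. Since $S<1$ before the last probe, the final value satisfies $\Phi\le(1-\delta)^{-1}+\delta\le2$. From now on, let $i$ be an index with the largest final $q_i$. Then

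$$S-\Phi\ge-2\delta,\qquad \Phi-\gamma_i=\beta^{-1}\ln(nq_i)\ge0. \tag{10}$$

*Stage 3.* Run the old game at scale $\tau:=3-\gamma_i\ge1$, then request $\{0\}$.

*The witness.* For each copy of the old game, let $\zeta_s$ be its witness, and let $l_s\le1$ be the $\ell_\infty$ length of that witness up to round $s$.

- In Stage 1, use $(l_se_i,\zeta_s)$ and then $(e_i,0)$. The length is 1.
- In Stage 2, use $(e_i,\delta\zeta_s)$ during probes of index $i$, and $(e_i,0)$ during the others. The length is at most $\gamma_i$.
- In Stage 3, use $((1-l_s)e_i,\tau\zeta_s)$ and then $0$. The length is at most $\tau$.

This path meets all requests, has at most one nonzero entry per block, and has $\ell_\infty$ length at most 4.

*The responses.* Let $Y$ be the $\ell_\infty$ distance traveled by $p$ during Stage 2. By (8), within a probe

$$w=\delta p_j^0\,\xi+\delta(p_j-p_j^0)\,o .$$

If $p$ travels a distance $y$ in that probe, the last term has $\|\cdot\|_{\infty,1}$ norm at most $\delta dy$. Thus $w$ travels at least $\delta p_j^0\rho-2Bd\delta y$. In Stages 1 and 3, $w$ travels at least $\rho$ and $\tau\rho$. The total length of the responses is therefore at least

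$$4\rho+\rho(S-\gamma_i)+(1-2Bd\delta)Y. \tag{11}$$

To bound $Y$, divide Stage 2 into maximal runs of probes with the same index $j$. During a run $q_j\le1/2$, so by (9) the decrease of $q_j$ is at least $\beta/2$ times the increase of $\Phi$. Every run except the last starts with $p_j\ge\bar q_j$ and ends with $p_j<\bar q_j$. In such a run, $p_j$ decreases by at least $1-\delta$ times the decrease of $q_j$. In the last run, $q_j$ decreases by at most $1/2$. Summing over runs,

$$Y\ge(1-\delta)(\beta\Phi-1)/2 .$$

At least one of three cases occurs.

- If $q_i>1/2$, then (10) gives $S-\gamma_i\ge\theta-2\delta$.
- If $S\ge1$ and $\Phi\le3/4$, then $S-\gamma_i\ge1/4\ge\theta$.
- If $\Phi>3/4$, then $S-\gamma_i\ge-2\delta$ and $Y\ge(1-\delta)\beta/64=(1-\delta)\rho\theta$.

Since $\rho\theta=\sqrt{\rho\ell}/8$, we can fix $\delta$, independently of the responses, so small that (11) is at least $4\rho+\sqrt{\rho\ell}/10$ in every case. Scaling the whole game by $1/4$ completes the induction. ∎

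**Proof of Theorem 2.** If $N\le3$, take $T=1$, $\widetilde x_1=\Gamma e_1/\phi_1$ and $a_1=\phi_1e_1$. Then $J_1\ge\Gamma$, which suffices.

If $N\ge4k$, take $d=k$ and $n=\lfloor N/k\rfloor$. If $4\le N<4k$, take $d=\lfloor N/4\rfloor$ and $n=4$. In both cases $d\le k$, $dn\le N$, and $d\ell$ is at least a universal constant times $D$. Place the game of Lemma 4 in the first $dn$ coordinates of $\mathbb R^N$, and scale it by a factor $\kappa>0$.

Consider a deterministic learner. When it plays $x_t$, pass to the game a point $\xi_t\in K_t$ nearest to $x_t$. By the Hahn–Banach theorem there are a vector $a_t$ of dual norm at most one and a number $y_t$ such that

$$\langle a_t,\cdot\rangle=y_t\ \text{ on }K_t,\qquad|\langle a_t,x_t\rangle-y_t|=\|x_t-\xi_t\| .$$

Reveal $f_t(x)=|\langle a_t,x\rangle-y_t|$. At the end, let $\widetilde x_t$ be the witness. It lies in $K_t\cap\Sigma_k$, so the costs have the required form.

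Keeping the largest entry of each block and using (1), we get $\|x\|\ge(\phi_d/d)\|x\|_{\infty,1}$. Hence, by the triangle inequality,

$$2J_T\ge\sum_t\|\xi_t-\xi_{t-1}\|\ge\kappa\,\phi_d\,\rho_d/d. \tag{12}$$

Each increment of the witness has at most $2d$ nonzero entries, so $\widetilde C_T\le2\kappa\phi_d$. The choice $\kappa=\Gamma/(2\phi_d)$ gives $\widetilde C_T\le\Gamma$ and

$$J_T\ge\frac{\rho_d}{4d}\,\Gamma\ge\frac{d\ell}{4\cdot10^4}\,\Gamma .$$

For a randomized learner, apply the construction to its mean action, which is a deterministic function of the past costs. Since $J_T$ is convex in the actions, Jensen's inequality gives the same bound in expectation. If a mean does not exist, the expected movement is already infinite. ∎

**Proof of Theorem 3.** For the upper bound, let $\alpha:=1/(2\sqrt k)$ and $\eta:=\varepsilon/(20\sqrt{kN})$. For $v\in[-\alpha,\alpha]^N$, define

$$V_t(v):=\min\Big\{\sum_{s=1}^t\big(\eta f_s(z_s)+\|z_s-z_{s-1}\|_2\big)-\langle v,z_t\rangle\Big\},$$

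where the minimum is over paths with $z_0=0$ and increments in $\Sigma_k$. Every such increment $g$ has $|\langle v,g\rangle|\le\|g\|_2/2$. Hence the minimum is attained in a compact set independent of $v$, and the optimal endpoint is $z_t(v)=-\nabla V_t(v)$ almost everywhere. Deleting the last step of an optimal path gives $V_t-V_{t-1}\ge\eta f_t(z_t(v))$. With $H:=\eta\widetilde L_T+\widetilde C_T$, we have $V_0=0$ and $V_T\le H-\langle v,\widetilde x_T\rangle\le3H/2$.

On the cube, use the density $P(v):=\prod_i\alpha^{-1}\cos^2(\pi v_i/(2\alpha))$, and play according to (6). Then (7) holds as before. By the Cauchy–Schwarz inequality,

$$\int\|\nabla P\|_2\le\Big(\int\frac{\|\nabla P\|_2^2}{P}\Big)^{1/2}=\frac{\pi\sqrt N}{\alpha}=2\pi\sqrt{kN}.$$

The movement is thus at most $\int V_T\|\nabla P\|_2\le10\sqrt{kN}\,H$. It follows that

$$J_T\le\frac H\eta+20\sqrt{kN}\,H\le(1+\varepsilon)\widetilde L_T+\frac{40}{\varepsilon}\sqrt{kN}\,\widetilde C_T .$$

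For the lower bound, the case $N\le3$ is as above. Otherwise, repeat the proof of Theorem 2 with $n=4$ and $d=\lfloor N/4\rfloor$, inserting $\lceil N/k\rceil-1$ rounds with $a_t=0$ before each request. The signal performs each step of the witness in $\lceil N/k\rceil$ moves, changing at most $k$ coordinates in each. Therefore

$$\widetilde C_T\le\kappa\lceil N/k\rceil\sqrt k\le2\kappa N/\sqrt k .$$

Inequality (12) still holds, with $\phi_d=\sqrt d$, and gives $J_T\ge c'\kappa N^{3/2}$ for a universal $c'>0$. Take $\kappa=\Gamma\sqrt k/(2N)$. ∎

**Proof of Corollary 1.** Let the requests be closed proper convex functions $F_t\ge0$, possibly taking the value $+\infty$. Run the algorithm of Theorem 1, with $\varepsilon=1$, on

$$f_t(x):=\min_\xi\{F_t(\xi)+\|x-\xi\|\}.$$

These costs are convex and 1-Lipschitz, and $0\le f_t\le F_t$. Answer the request with a minimizer $\xi_t$ for $x=x_t$. With $\xi_0=0$, the triangle inequality gives

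$$\sum_t\big(F_t(\xi_t)+\|\xi_t-\xi_{t-1}\|\big)\le2J_T ,$$

so the ratio is $O(D)$.

For vectors, the lower bound follows by playing the game of Lemma 4 directly, with the parameters and norm comparisons in the proof of Theorem 2. For matrices, we use [12, Theorem 1]: there is a universal $c>0$ such that convex body chasing in any normed space of dimension $m\ge2$ has competitive ratio at least $cm$. Apply it to the matrices supported on the first $k$ rows. They form a subspace of dimension $kN_2=D$ contained in $\Sigma_k$. The case $D=1$ is trivial. ∎

The last reduction also shows that the factor $D$ in Theorem 1 is optimal for matrices. We leave open whether the guarantee of Theorem 1 can be attained in polynomial time per step.

**Table I. PROPOSED ALGORITHM**

| Step | Operation |
|---|---|
| Parameters | $\eta=\varepsilon/(2700D)$; $R=(\phi_k/k)\lVert\cdot\rVert_1$; $P$ is the density of Lemma 2 |
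| Initialization | $x_1=0$; $W_0(z)=\lVert z\rVert$ on $\Sigma_k$; repeat steps 1–4 for $t=1,2,\dots$ |
| 1 | Play $x_t$ and read $f_t$ |
| 2 | For each $(v,\lambda)\in\Omega$, let $z_t(v,\lambda)$ minimize $W_{t-1}(z)+\eta f_t(z)+\lambda R(z)-\langle v,z\rangle$ over $\Sigma_k$ |
| 3 | Set $x_{t+1}=\int z_t\,P$ |
| 4 | Compute $W_t$ by (4) |

**Table II. BOUNDS THAT ARE LINEAR IN THE PATH LENGTH**

| | Costs | Signal | Norm | Result |
|---|---|---|---|---|
| [6] | Elastic-net, fixed matrix | sparsity not used | Euclidean | regret $O(1+\widetilde C_T)$ |
| [11], [12] | convex | arbitrary | any | ratio $\Theta(N)$ |
| [13] | bodies of dimension $k$ | arbitrary | Euclidean | ratio $O(k)$ |
| This work | convex | $k$-sparse frames | symmetric | ratio $\Theta(k\log(eN/k))$ |
| This work | convex | rank at most $k$ | unitarily invariant | ratio $\Theta(k\max\{N_1,N_2\})$ |
| This work | convex | $k$-sparse differences | Euclidean | ratio $\Theta(\sqrt{kN})$ |

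**REFERENCES**

[1] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," *IEEE Trans. Signal Process.*, vol. 64, no. 13, pp. 3523–3549, 2016.

[2] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, pp. 1289–1306, 2006.

[3] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, no. 8, pp. 1207–1223, 2006.

[4] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, pp. 2342–2359, 2011.

[5] A. Balavoine, C. J. Rozell, and J. Romberg, "Discrete and continuous-time soft-thresholding for dynamic signal recovery," *IEEE Trans. Signal Process.*, vol. 63, no. 12, pp. 3165–3176, 2015.

[6] S. M. Fosson, J. Matamoros, M. Gregori, and E. Magli, "Online convex optimization meets sparsity," in *SPARS Workshop*, 2017.

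[7] S. M. Fosson, "Online optimization in dynamic environments: A regret analysis for sparse problems," in *Proc. IEEE Conf. Decision and Control (CDC)*, 2018.

[8] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[9] J. Friedman and N. Linial, "On convex body chasing," *Discrete Comput. Geom.*, vol. 9, no. 3, pp. 293–321, 1993.

[10] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," in *Proc. ACM-SIAM Symp. Discrete Algorithms (SODA)*, 2020.

[11] M. Sellke, "Chasing convex bodies optimally," in *Proc. ACM-SIAM Symp. Discrete Algorithms (SODA)*, 2020.

[12] N. Christianson, "A linear lower bound for convex body chasing in every norm," arXiv:2610.32670, 2026.

[13] C. J. Argue, A. Gupta, and G. Guruganesh, "Dimension-free bounds on chasing convex functions," arXiv:2005.14058, 2020.

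[14] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. ACM-SIAM Symp. Discrete Algorithms (SODA)*, 2020.

[15] D. Martínez-Rubio and C. Guzmán, "Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates," arXiv:2609.20701, 2026.

[16] T. Loginov et al., "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

[17] S. Bubeck, C. Coester, and Y. Rabani, "The randomized k-server conjecture is false!" in *Proc. ACM Symp. Theory of Computing (STOC)*, 2023.

[18] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, pp. 50–59, 1960.

[19] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi, "A simplified approach to recovery conditions for low rank matrices," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2011.

[20] A. Blum, H. Karloff, Y. Rabani, and M. Saks, "A decomposition theorem for task systems and bounds for randomized server problems," *SIAM J. Comput.*, vol. 30, no. 5, pp. 1624–1661, 2000.
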